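\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pl}{P_{\text{left}}}
\newcommand{\Prt}{P_{\text{right}}}
\newcommand{\Ts}{T_{\text{split}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Accuracy of DRE-CUSUM by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DRE-CUSUM, due to Adiga and Tandon, locates a change in a time series by cutting the series anywhere and maximizing the cumulative log-ratio of the densities on the two sides of the cut. Their main theorem bounds the error of the exact-ratio estimator for every cut. This paper gives a short, self-contained proof of that theorem, with the failure probability reduced by a factor of four. The proof rests on one observation: the last time at which a random walk is non-negative does not depend on the order of the steps taken up to that time. This reduces all distant candidates for the change point to a single sum of fixed length. Neither the dyadic decomposition of the original proof nor the martingale theory used in later work is needed, and no concentration inequality is quoted. The same argument covers estimated and unbounded density ratios.
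\end{abstract}

\section{Introduction}

Offline change detection asks when the distribution behind a recorded time series switched. In the basic model, $x_1,\dots,x_n$ are independent, with law $P_1$ before an unknown time $T^*$ and law $P_2$ from $T^*$ on. If both laws are known, the classical tool is the cumulative sum (CUSUM) of their log-likelihood ratios \cite{page}.

Adiga and Tandon \cite{AT} treat unknown laws. They cut the series at any time $\Ts$ and use the ratio of the distributions $\Pl$ and $\Prt$ of the two pieces, which can be learned from unlabeled data. Their main theorem \cite[Theorem~1]{AT} says that, with probability at least $1-\beta$, the maximizer of the cumulative sum of $\log(\Pl/\Prt)$ misses $T^*$ by less than
\begin{align}
\alpha=\frac{2A^2}{C^2}\log\frac{32}{3\beta}. \label{eq:alpha}
\end{align}
Here $A$ bounds the log-ratio, and $C$ is an explicit expression in Kullback-Leibler (KL) divergences.

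The difficulty is that all distant candidates must be ruled out together. Bounding each one by Hoeffding's inequality and summing loses a factor of order $A^2/C^2$ in the failure probability, so it does not give \eqref{eq:alpha}.

\noindent\underline{\textbf{Main Contributions:}}
We remove this difficulty by symmetry. On either side of the change, the statistic is a random walk $s_k$ with i.i.d.\ steps and negative drift. The maximizer cannot lie beyond the last time $L$ at which this walk is non-negative. The event $\{L=k\}$ is symmetric in the first $k$ steps and forces their sum to be non-negative, so each of these steps has non-negative mean on it. Thus $s_m$ has non-negative mean on $\{L\ge m\}$, and for $\theta\ge0$,
\begin{align}
P[L\ge m]\le \E\big[(1+\theta s_m)\one_{\{L\ge m\}}\big]\le \E\, e^{\theta s_m}. \label{eq:idea}
\end{align}
A bound on a single step then proves the theorem, for every split point and every tie-breaking rule, with $8/3$ in place of $32/3$ (Theorem~\ref{thm:main}). As by-products we obtain guarantees for a ratio estimated from the same series (Corollary~\ref{cor:est}) and for unbounded ratios (Corollary~\ref{cor:unb}).

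\noindent\underline{\textbf{Related work:}}
The proof in \cite{AT} adapts the analysis of the maximum-likelihood estimator by Cummings et al.\ \cite{cummings}. It divides the candidates into blocks of doubling length, applies the inequalities of Ottaviani and Hoeffding to each block, and sums the resulting series. Londschien, B\"uhlmann and Kov\'acs \cite[Proposition~4]{LBK} also show that the expected statistic peaks at the change for any initial split. The computation behind our Proposition~\ref{prop:drift} is a condensed form of those in \cite{AT,LBK}.

The closest later work we know is that of Yadav, Cadir, Shkel and Gastpar \cite[Section~3.2]{yadav}. They treat known $P_1,P_2$, which corresponds to $\Ts=T^*$. They obtain a Chernoff-information bound from exponential martingales, and a dyadic bound in terms of KL divergences from the maximal Azuma-Hoeffding inequality.

The random-walk inequality that we need (Lemma~\ref{lem:last}) is not new as a statement. Bounds of this kind go back to Blackwell \cite{blackwell} and Weingarten \cite{weingarten}. Howard et al.\ \cite{howard} derive them in great generality from Ville's supermartingale inequality. Nearest to our argument are Ramdas and Manole \cite[Theorems~3.4 and~5.1]{RM}, who use exchangeability to build a reverse submartingale and apply optional stopping at its last crossing time. The symmetry we use is the one behind that argument and behind Doob's reverse martingale of sample means \cite{doob}. Bounding an exponential by its chord is a device of Hoeffding \cite{hoeffding}. What we add is the use of this symmetry for the accuracy theorem, together with the shortcut \eqref{eq:idea}, which makes the surrounding theory unnecessary.

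\section{Unsupervised Change Detection}

\noindent\underline{\textbf{Problem formulation}}-
\textit{Let $1\le T^*\le n$. The samples $x_1,\dots,x_n$ are independent, with $x_t\sim P_1$ for $t<T^*$ and $x_t\sim P_2$ for $t\ge T^*$. A split point $\Ts\in\{1,\dots,n\}$ is fixed, and $T^*$ is to be estimated.}

We identify distributions with their densities with respect to a common measure, and logarithms are natural. The notation follows \cite{AT}.

\begin{definition}
For $\lambda\in[0,1]$, $\gamma\in(0,1]$ and $i\in\{1,2\}$, put $P(\lambda)=\lambda P_1+(1-\lambda)P_2$ and
\begin{align*}
f_i(\gamma,\lambda)=\frac1\gamma KL(P(\lambda)\|P_i)+\frac{1-\gamma}{\gamma}KL(P_i\|P(\lambda)).
\end{align*}
If $\Ts<T^*$, put $\alpha_1=\frac{n-T^*}{n-\Ts}$ and
\begin{align*}
\Pl&=P_1, & C_1&=KL(P_1\|P(1-\alpha_1)),\\
\Prt&=P(1-\alpha_1), & C_2&=f_1(\alpha_1,1-\alpha_1).
\end{align*}
If $\Ts\ge T^*$, put $\alpha_2=\frac{T^*}{\Ts}$ and
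\begin{align*}
\Pl&=P(\alpha_2), & C_1&=f_2(\alpha_2,\alpha_2),\\
\Prt&=P_2, & C_2&=KL(P_2\|P(\alpha_2)).
\end{align*}
In both cases, let $C=\min(C_1,C_2)$.
\end{definition}

This is the constant $C$ of \cite[Theorem~1]{AT}, whose two formulas agree at $\Ts=T^*$. We assume $\Pl\ne\Prt$, since otherwise the statistic below vanishes and there is no finite radius to prove. The relevant weight $\alpha_i$ is then positive, and so is $C$.

Write $\ell=\log(\Pl/\Prt)$. The density-ratio CUSUM (DR-CUSUM) statistic and estimator are
\begin{align*}
S(t)=\sum_{j=1}^t\ell(x_j),\qquad \hat T\in\argmax_{1\le t\le n}S(t),
\end{align*}
where $S(0)=0$ and ties are broken in any way. We first identify the two slopes of the expected statistic. This is \cite[Proposition~1]{AT}, and we reprove it in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop:drift}
If $\ell$ is integrable under $P_1$ and $P_2$, then $\E_{P_1}\ell=C_1$ and $\E_{P_2}\ell=-C_2$.
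\end{proposition}

Accuracy is measured as in \cite{cummings,AT}.

\begin{definition}
An estimate $\hat T$ is $(\alpha,\beta)$-accurate when $P[|\hat T-T^*|\ge\alpha]\le\beta$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $|\ell|\le A$ almost surely under $P_1$ and $P_2$. Then for every $\alpha>0$,
\begin{align}
P[|\hat T-T^*|\ge\alpha]\le\frac83\exp\left(-\frac{\alpha C^2}{2A^2}\right). \label{eq:main}
\end{align}
In particular, for $0<\beta<1$ and $\alpha=\frac{2A^2}{C^2}\log\frac{32}{3\beta}$, the estimator $\hat T$ is $(\alpha,\beta/4)$-accurate, and hence $(\alpha,\beta)$-accurate.
\end{theorem}

The full proof is in Appendix~\ref{app:thm}. It applies \eqref{eq:idea} to the statistic read forward and backward from the change. The position of the split enters only through Proposition~\ref{prop:drift}.

\begin{remark}
Meaning of $A$: the statement in \cite{AT} assumes that $\ell$ is bounded by $A$, while the proof there uses $A$ as the length of an interval containing the values of $\ell$. By Proposition~\ref{prop:drift}, such an interval contains $0$, so it lies in $[-A,A]$. Theorem~\ref{thm:main} therefore covers both readings.
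\end{remark}

\begin{remark}
Comparison with other proofs: relative to \cite{AT}, the blocks, the two concentration inequalities and the series all disappear. The shortest alternative we know combines Proposition~\ref{prop:drift} with the martingale methods of \cite{yadav,howard,RM}. Written out, it needs Hoeffding's lemma, an exponential process that is a forward supermartingale or a reverse submartingale, and a maximal inequality proved by optional stopping. We apply symmetry only to the linear quantity $s_m$, where it is an identity between ordinary expectations. The passage to the exponential is then the pointwise inequality $1+y\le e^y$. No filtration or conditional expectation appears.
\end{remark}

\subsection{The DRE-CUSUM Estimator}

In practice, $\Pl/\Prt$ is replaced by a positive density-ratio estimate (DRE) $\hat w$. Let $\hat T_{\text{DRE}}$ maximize $\sum_{j\le t}\log\hat w(x_j)$ over $1\le t\le n$. Adiga and Tandon remark that their guarantee carries over when $\hat w$ is correct with high probability. The following version allows an estimation error, and $\hat w$ may be trained on the series itself. Appendix~\ref{app:cor} has the proof.

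\begin{corollary}\label{cor:est}
Assume the hypothesis of Theorem~\ref{thm:main}, and let $0\le\epsilon<C$. Suppose that $\max_j|\log\hat w(x_j)-\ell(x_j)|\le\epsilon$ with probability at least $1-\eta$. Then for every $\alpha>0$,
\begin{align*}
P[|\hat T_{\text{DRE}}-T^*|\ge\alpha]\le\eta+\frac83\exp\left(-\frac{\alpha(C-\epsilon)^2}{2(A+\epsilon)^2}\right).
\end{align*}
\end{corollary}

\subsection{Generalization to Unbounded Ratios}

The Gaussian mean shifts in the experiments of \cite{AT} have unbounded $\ell$. There $\ell$ is still integrable, because $|\ell|\le|\log(P_1/P_2)|$, and integrability is all that \eqref{eq:idea} requires.

\begin{corollary}\label{cor:unb}
Let $\ell$ be integrable under $P_1$ and $P_2$, and put $\rho=\inf_{0<\theta<1}\int\Pl^{\theta}\Prt^{1-\theta}$. For every integer $m\ge1$,
\begin{align*}
P[|\hat T-T^*|\ge m]\le\rho^m+\rho^{m-1}.
\end{align*}
\end{corollary}

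This is also proved in Appendix~\ref{app:cor}. The exponent $-\log\rho$ is the Chernoff information between $\Pl$ and $\Prt$. At $\Ts=T^*$ it is the exponent obtained in \cite{yadav}.

\section{Discussion and Future Work}

The accuracy theorem of \cite{AT} follows from the two mean slopes of the statistic and from the symmetry of the samples on each side of the change. We leave two questions open.

\noindent a) A training rule that ignores the order within each side of the split keeps the scores $\log\hat w(x_j)$ exchangeable within each segment cut out by $\Ts$ and $T^*$. Can this replace the uniform error assumption of Corollary~\ref{cor:est} by an assumption on segment averages?

\noindent b) With several changes, the expected slope may change without changing sign. Does a similar argument bound the error of estimators that search for such points?

\appendices

\section{Proof of Proposition 1}\label{app:prop}

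\begin{proof}
By the definition of KL divergence,
\begin{align*}
\E_{\Pl}\ell&=KL(\Pl\|\Prt),\\
\E_{\Prt}\ell&=-KL(\Prt\|\Pl).
\end{align*}
If $\Ts<T^*$, the first identity is $\E_{P_1}\ell=C_1$. The second reads
\begin{align*}
(1-\alpha_1)C_1+\alpha_1\E_{P_2}\ell=-KL(P(1-\alpha_1)\|P_1),
\end{align*}
so $\E_{P_2}\ell=-f_1(\alpha_1,1-\alpha_1)=-C_2$.

If $\Ts\ge T^*$, the second identity is $\E_{P_2}\ell=-C_2$. The first reads
\begin{align*}
\alpha_2\E_{P_1}\ell-(1-\alpha_2)C_2=KL(P(\alpha_2)\|P_2),
\end{align*}
so $\E_{P_1}\ell=f_2(\alpha_2,\alpha_2)=C_1$.
\end{proof}

\section{Proof of Theorem 1}\label{app:thm}

\begin{lemma}\label{lem:last}
Let $u_1,\dots,u_N$ be independent copies of an integrable random variable $u$. Put $s_0=0$ and $s_k=u_1+\dots+u_k$, and let $L$ be the largest $k\in\{0,\dots,N\}$ with $s_k\ge0$.

\noindent (a) For all $\theta\ge0$ and integers $m\ge0$, we have $P[L\ge m]\le(\E e^{\theta u})^m$.

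\noindent (b) If $|u|\le1$ and $\E u\le-\delta<0$, then $P[L\ge r]\le e^{-r\delta^2/2}$ for all real $r$.
\end{lemma}

\begin{proof}
(a) We may assume $1\le m\le N$. For $m\le k\le N$, the event $\{L=k\}$ is determined by $s_k,\dots,s_N$, and permuting $u_1,\dots,u_k$ changes none of these sums. Hence $\E[u_j\one_{\{L=k\}}]$ is the same for all $j\le k$, and
\begin{align*}
\E[s_m\one_{\{L=k\}}]=\frac mk\,\E[s_k\one_{\{L=k\}}]\ge0.
\end{align*}
Summing over $k$ gives $\E[s_m\one_{\{L\ge m\}}]\ge0$. Since $1+y\le e^y$,
\begin{align*}
P[L\ge m]&\le\E[(1+\theta s_m)\one_{\{L\ge m\}}]\\
&\le\E e^{\theta s_m}=(\E e^{\theta u})^m.
\end{align*}

(b) Convexity gives $e^{\delta u}\le\cosh\delta+u\sinh\delta$ for $|u|\le1$. Therefore
\begin{align*}
\E e^{\delta u}&\le\cosh\delta-\delta\sinh\delta=1-\int_0^\delta y\cosh y\,dy\\
&\le1-\delta^2/2\le e^{-\delta^2/2}.
\end{align*}
For $r>0$, apply (a) with $\theta=\delta$ and $m=\lceil r\rceil$. For $r\le0$, the claimed bound is at least $1$.
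\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=C/A$, and consider the two walks
\begin{align*}
s_k^+&=\frac{S(T^*+k)-S(T^*)}{A}, &&0\le k\le n-T^*,\\
s_k^-&=\frac{S(T^*-1-k)-S(T^*-1)}{A}, &&0\le k\le T^*-1.
\end{align*}
Their $j$th steps are $\ell(x_{T^*+j})/A$ and $-\ell(x_{T^*-j})/A$, respectively. Each walk has i.i.d.\ steps in $[-1,1]$, with mean at most $-\delta$ by Proposition~\ref{prop:drift}. In particular, $\delta\le1$. Let $L^+$ and $L^-$ be their last non-negative times.

If $\hat T\ge T^*$, then $S(\hat T)\ge S(T^*)$ gives $\hat T-T^*\le L^+$. If $\hat T\le T^*-1$, then $S(\hat T)\ge S(T^*-1)$ gives $T^*-1-\hat T\le L^-$. In either case,
\begin{align}
-1-L^-\le\hat T-T^*\le L^+. \label{eq:sandwich}
\end{align}
By Lemma~\ref{lem:last}(b),
\begin{align*}
P[|\hat T-T^*|\ge\alpha]&\le P[L^+\ge\alpha]+P[L^-\ge\alpha-1]\\
&\le\big(1+e^{\delta^2/2}\big)e^{-\alpha\delta^2/2}.
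\end{align*}
Since $1+\sqrt e<8/3$, this proves \eqref{eq:main}. At the radius \eqref{eq:alpha}, the right side of \eqref{eq:main} equals $\frac83\cdot\frac{3\beta}{32}=\frac\beta4$.
\end{proof}

\section{Proofs of Corollaries 1 and 2}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
Define $L^+$ and $L^-$ from the walks with steps
\begin{align*}
\frac{\ell(x_{T^*+j})+\epsilon}{A+\epsilon}\qquad\text{and}\qquad\frac{-\ell(x_{T^*-j})+\epsilon}{A+\epsilon}.
\end{align*}
These walks do not involve $\hat w$, and they satisfy the hypotheses of Lemma~\ref{lem:last}(b) with $\delta=(C-\epsilon)/(A+\epsilon)$. Outside an event of probability at most $\eta$, the two numerators are at least $\log\hat w(x_{T^*+j})$ and $-\log\hat w(x_{T^*-j})$, respectively, for every $j$. Each walk is then non-negative whenever its counterpart built from $\log\hat w$ is, so \eqref{eq:sandwich} holds for $\hat T_{\text{DRE}}$. Bounding $L^+$ and $L^-$ as in Theorem~\ref{thm:main} and adding $\eta$ gives the claim.
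\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unb}]
Fix $0<\theta<1$ and put $\rho_\theta=\int\Pl^\theta\Prt^{1-\theta}$, which is at most $1$ by H\"older's inequality. We have $\E_{\Prt}e^{\theta\ell}=\rho_\theta$, while
\begin{align*}
\E_{P_1}e^{\theta\ell}\ge1+\theta C_1\ge\rho_\theta.
\end{align*}
Since $\Prt$ is a mixture of $P_1$ and $P_2$ with positive weight on $P_2$, it follows that $\E_{P_2}e^{\theta\ell}\le\rho_\theta$.

Likewise, $\E_{\Pl}e^{-(1-\theta)\ell}=\rho_\theta$ and
\begin{align*}
\E_{P_2}e^{-(1-\theta)\ell}\ge1+(1-\theta)C_2\ge\rho_\theta.
\end{align*}
Since $\Pl$ has positive weight on $P_1$, we get $\E_{P_1}e^{-(1-\theta)\ell}\le\rho_\theta$.

Now use the walks in the proof of Theorem~\ref{thm:main} without the division by $A$. Inequality \eqref{eq:sandwich} still holds. Lemma~\ref{lem:last}(a), with parameters $\theta$ and $1-\theta$ respectively, gives $P[L^+\ge m]\le\rho_\theta^m$ and $P[L^-\ge m-1]\le\rho_\theta^{m-1}$. Add the two bounds and take the infimum over $\theta$.
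\end{proof}

\end{document}
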